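\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\key}{\operatorname{key}}
\newcommand{\gap}{\operatorname{Gap}}

\title{The Sample Complexity of Markov Coarse Correlated Equilibria\\ Is Quadratic in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many episodes are needed to learn a Markov $\eps$-coarse correlated equilibrium (CCE) of an unknown general-sum Markov game. For acyclic games with depth $H$, a total of $S$ states and at most $A$ actions per player, the answer is $\widetilde\Theta(H^3S^2A/\eps^2)$. The upper bound holds for every number of players. The lower bound uses $O(\log(1/\eps))$ players, holds once $\eps$ is polynomially small, and applies even to centralized learners. It shows that the quadratic dependence on $S$ in the best known algorithms is necessary, although linear dependence is possible for history-dependent equilibria and for learners with a simulator. For the subclass of layered games with $W$ states per step, we improve the upper bound from $\widetilde O(H^6W^2A/\eps^2)$ to $\widetilde O(H^5W^2A/\eps^2)$ and the lower bound from $\Omega(H^3WA/\eps^2)$ to $\widetilde\Omega(H^4W^2A/\eps^2)$. The upper bound carries the Stability-Matching Bonus of Schlisselberg, Cohen and Mansour from adversarial MDPs to games. The lower bound comes from a game in which every approximate Markov equilibrium must contain the last of a long chain of secrets.
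\end{abstract}

\section{Introduction}

Markov games \cite{shapley} extend MDPs to several players with separate rewards. The number of joint actions is exponential in the number of players, so one seeks learning algorithms whose cost depends only on the individual action sets. V-learning \cite{vlearning,song,mao} achieves this for coarse correlated equilibria, but the policy it returns depends on the history of the episode. Daskalakis, Golowich and Zhang \cite{dgz} gave the first such algorithm that returns a \emph{Markov} policy. Cui, Zhang and Du \cite{cui} and Wang, Liu, Bai and Jin \cite{wang} then reached the optimal dependence on the accuracy. The optimal dependence on the number of states has remained open.

Consider first a layered game with $H$ steps, $W$ states per step and at most $A$ actions per player. V-learning needs $\widetilde O(H^5WA/\eps^2)$ episodes, while the best bound for a Markov CCE is $\widetilde O(H^6W^2A/\eps^2)$. With a simulator, a Markov CCE can be learned at a cost linear in $W$ \cite{li}. The known lower bound is the single-agent bound $\Omega(H^3WA/\eps^2)$ \cite{domingues}. These facts suggest that the second factor of $W$ might be removable.

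We show that it is not, and we also remove a factor $H$ from the upper bound. Both results are proved for acyclic games, in which a transition may skip layers. In this class they match up to logarithms, at $H^3S^2A/\eps^2$, where $S$ counts all states. For layered games, where $S=HW$, they match in $W$, $A$ and $\eps$ and differ by a factor $H$. Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Result & Games & Output & Episodes\\
\hline
V-learning \cite{vlearning,song} & layered & history-dependent & $\widetilde O(H^5WA/\eps^2)$\\
\cite{dgz} & layered & Markov & $\widetilde O(H^{11}W^3A/\eps^3)$\\
\cite{cui,wang} & layered & Markov & $\widetilde O(H^6W^2A/\eps^2)$\\
Theorem~\ref{thm:upper} & layered & Markov & $\widetilde O(H^5W^2A/\eps^2)$\\
Lower bound \cite{domingues} & layered & Markov & $\Omega(H^3WA/\eps^2)$\\
Theorem~\ref{thm:lower}(b) & layered & Markov & $\widetilde\Omega(H^4W^2A/\eps^2)$\\
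\hline
Theorems~\ref{thm:upper} and \ref{thm:lower}(a) & acyclic & Markov & $\widetilde\Theta(H^3S^2A/\eps^2)$\\
\hline
\end{tabular}
\caption{Learning an $\eps$-CCE from episodes. Our lower bounds assume polynomially small $\eps$ and at least logarithmically many players.}
\label{tab}
\end{table}

The upper bound starts from an idea of Schlisselberg, Cohen and Mansour \cite{smb} for adversarial MDPs. They write the stability term of each local learner as a variance and add that variance to the value as a state-only bonus. The bonus cancels the cost on the comparator's trajectory. What remains lies on the learner's trajectory, where the law of total variance bounds it. This suits games well, because the comparator is an unknown deviation of one player and we never sample its trajectory.

The lower bound uses the fact that a Markov policy must act in the same way at a state however that state is reached. A rare path into a state can be too rare for learning there, yet frequent enough for the state's value to determine incentives elsewhere. We use this to make the equilibrium conditions encode a long sequential computation.

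\paragraph{Summary of contribution.}
\begin{itemize}
\item We prove that learning a Markov CCE from episodes requires a number of episodes quadratic in the number of states, already at constant depth. This separates Markov from history-dependent equilibria, and episodic access from simulator access.
\item We give a stability-matching algorithm for games with bandit feedback. It improves the best known sample complexity by a factor $H$.
\item For acyclic games, small $\eps$ and at least logarithmically many players, the two bounds determine the minimax sample complexity in $H$, $S$, $A$ and $\eps$ up to logarithms.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning equilibria in Markov games.}
Model-based algorithms return Markov equilibria but pay for every joint action \cite{liu}. The algorithms of \cite{cui,wang} avoid this cost by replaying earlier policies to reach each layer and running a bandit algorithm at each state. Our outer loop is theirs, and we change the local learner and the bonus. With a simulator, Li, Chi, Wei and Chen \cite{li} learn a Markov CCE from $\widetilde O(H^4W\sum_iA_i/\eps^2)$ transitions. They already combine a variance form of the regret bound with a variance bonus, but they sample every action of every player at every state. Later work treats function approximation \cite{dai}, aggregative games \cite{huang} and uncoupled learning in discounted games \cite{yorulmaz}.

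\paragraph{Bonuses and variance.}
The Stability-Matching Bonus \cite{smb} is related to the dilated bonuses of \cite{luo}. Like \cite{smb}, we use quasi-optimism \cite{leeoh}, in which the comparator's variance appears only in the analysis. Our local learner uses the log-barrier with a baseline \cite{weiluo}. Its high-probability bound follows the cancellation argument of \cite{lee}, implemented with an explicit bias as in \cite{fgmz}.

\paragraph{Lower bounds.}
Known hardness results concern the computation of stationary equilibria \cite{dgz} and independent no-regret learning \cite{fgk}. Our bound is statistical and concerns a problem that is solvable in polynomial time. Encoding gates by values of states is familiar from \cite{dgz}, and hidden paths are familiar from query lower bounds for fixed points and Nash equilibria \cite{hpv,babichenko}. We also use a direct-product argument in the style of \cite{nrs,drucker}.

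\section{Setting}

An \emph{acyclic game} has $m$ players and $S$ states, partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. Player $i$ has $A_i\le A$ actions. An episode begins at a fixed state $s_1\in\mathcal S_1$. When the joint action $\mathbf a$ is played at $s\in\mathcal S_h$, player $i$ receives $r_i(s,\mathbf a)\in[0,1]$. The next state is drawn from $P(\cdot\mid s,\mathbf a)$, and it is either in a later layer or the terminal symbol $\bot$. The game is \emph{layered of width $W$} if every layer has $W$ states and every episode visits all $H$ layers. This is the usual finite-horizon model with step-dependent transitions.

A \emph{Markov policy} $\pi$ assigns to each state a possibly correlated distribution $\pi(s)$ over joint actions. Draws at different states are independent. We write $V_i^\pi(s)$ for the expected total reward of player $i$ from $s$, and $q^\pi(s)$ for the probability that an episode visits $s$. A \emph{deviation} $\pi_i'$ is a policy of player $i$ that may depend on the history but not on the current draw from $\pi(s)$. Define
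\[
\gap(\pi)=\max_i\,\sup_{\pi_i'}\ V_i^{\pi_i'\times\pi_{-i}}(s_1)-V_i^\pi(s_1).
\]
A Markov policy with $\gap(\pi)\le\eps$ is a \emph{Markov $\eps$-CCE}.

The learner knows the states, layers and action sets, but not $r$ or $P$. It plays episodes from $s_1$ and then outputs a Markov policy. In the lower bound it controls all players and observes all rewards. In the upper bound the players share random bits, and each observes only the states and its own actions and rewards.

\section{Stability Matching in Games}\label{sec:smb}

We construct a policy and value estimates $\bar V_i$ by one backward pass over the layers. Fix $\eps,\delta\in(0,1)$, let $C_0$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:params}
\iota=C_0\log\frac{2mSAH}{\eps\delta},\qquad
\kappa=\frac{\eps}{40H^2},\qquad
\eta=\frac{\kappa}{84\iota},\qquad
\beta=\frac{5A\iota}{\eta}.
\end{equation}

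\subsection{Variance Stability under Bandit Feedback}

Fix $s\in\mathcal S_h$. Suppose that $\bar V_i\in[0,H-h]$ has already been fixed on all later layers, with $\bar V_i(\bot)=0$. On the $t$-th visit to $s$, each player $i$ independently draws an action from a distribution $x_{i,t}$ and observes the payoff
\[
Y_{i,t}=r_i(s,\mathbf a_t)+\bar V_i(s_t'),
\]
where $s'_t$ is the next state. After $N=N(s)$ visits we put
\begin{equation}\label{eq:local}
\pi(s)=\frac1N\sum_{t=1}^N\bigotimes_i x_{i,t},\qquad
\bar Y_i=\frac1N\sum_{t=1}^NY_{i,t},\qquad
\hat\sigma_i^2=\frac1N\sum_{t=1}^N(Y_{i,t}-\bar Y_i)^2 .
\end{equation}

We now drop the player index. Let $Y$ be the payoff of one fresh step from $s$. Write $\E^\pi$ for its expectation under $\pi(s)$, and $\E^a$ for its expectation when the player's action is replaced by $a$.

With bandit feedback, the stability term of exponential weights sums second moments over all actions, including those that are rarely played. The law of total variance does not control this sum. The stability term of the log-barrier involves only the observed payoffs, so we use the log-barrier learner defined in Appendix~\ref{app:local}.

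\begin{lemma}[Local guarantee]\label{lem:local}
For a given state and player, with probability $1-O(A\iota)e^{-\iota}$, the following hold for all $1\le N\le e^\iota$ and all actions $a$:
\begin{align}
\E^aY&\le\bar Y+\kappa\hat\sigma^2+\frac\beta N+\kappa\,\E^a(Y-\bar Y)^2,\label{eq:A}\\
\bar Y+2\kappa\hat\sigma^2+\frac{2\beta}N&\le\E^\pi Y+9\kappa\var^\pi(Y)+\frac{3\beta}N.\label{eq:B}
\end{align}
\end{lemma}

\subsection{The Bonus}

The terms $\kappa\hat\sigma^2$ and $\beta/N$ in \eqref{eq:A} are observable and do not depend on $a$. Following \cite{smb}, we match them with a state-only bonus:
\begin{equation}\label{eq:bonus}
b(s)=2\kappa\hat\sigma^2+\frac{2\beta}{N},\qquad
\bar V(s)=\min\{H-h+1,\ \bar Y+b(s)\}.
\end{equation}
If $N=0$, we take $\pi(s)$ uniform and $\bar V(s)=H-h+1$. The last term of \eqref{eq:A} is not observable, and we bound it along the trajectory of the deviation. Define the uncertainty
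\[
u(s)=\min\{H,\ 3\beta/N(s)\},
\]
with $u(s)=H$ when $N(s)=0$. It is the same for all players.

\begin{theorem}[Guarantee for one backward pass]\label{thm:pass}
If \eqref{eq:A} and \eqref{eq:B} hold for every player at every state with $N(s)\ge1$, then
\[
\gap(\pi)\le20\kappa H^2+2\sum_sq^\pi(s)u(s).
\]
\end{theorem}

\begin{proof}
Fix a player and let $D=Y-\bar V(s)$. We claim that, at every state and for every action $a$,
\begin{equation}\label{eq:drift}
\E^aD\le2\kappa\,\E^aD^2,\qquad
\E^\pi D\ge-9\kappa\,\E^\pi D^2-u(s).
\end{equation}
If $\bar V(s)=H-h+1$, the first inequality holds because $D\le0$. Otherwise $Y-\bar Y=D+b$ and $b\le H$. Then \eqref{eq:A} and $4\kappa H\le1$ give
\[
\E^aD\le-\tfrac b2+2\kappa b^2+2\kappa\,\E^aD^2\le2\kappa\,\E^aD^2 .
\]
The second inequality follows from \eqref{eq:B}, $\var^\pi(Y)\le\E^\pi D^2$ and $D\ge-H$.

Along an episode, let $X$ be the reward collected so far plus $\bar V$ of the current state. This process stays in $[0,H]$ and has increments $D$. It starts at $\bar V(s_1)$ and ends at the total reward.

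Under any deviation, the conditional expected increment of $X-2\kappa X^2$ is
\[
(1-4\kappa X)\,\E^aD-2\kappa\,\E^aD^2\le0,
\]
because $0\le1-4\kappa X\le1$. So every deviation earns at most $\bar V(s_1)+2\kappa H^2$.

Under $\pi$, the conditional expected increment of $X+18\kappa X^2$ is
\[
(1+36\kappa X)\,\E^\pi D+18\kappa\,\E^\pi D^2\ge-2u(s),
\]
because $1\le1+36\kappa X\le2$. So $\bar V(s_1)\le V^\pi(s_1)+18\kappa H^2+2\sum_sq^\pi(s)u(s)$. Adding the two bounds proves the theorem.
\end{proof}

The quadratic terms in this proof play the role of the law of total variance. They charge $O(\kappa H^2)$ for all variances together, including the variance of the bonuses. Bounding each variance by $H^2$ would charge $O(\kappa H^3)$.

\section{Upper Bound}

Theorem~\ref{thm:pass} involves only the states that $\pi$ itself visits. We therefore repeat the backward pass, collecting samples with the policies found earlier, as in \cite{cui,wang}.

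\begin{algorithm}[h]
\caption{Policy replay with stability matching}\label{alg}
\begin{algorithmic}[1]
\STATE Set the parameters \eqref{eq:params}, $J=\lceil2S\iota\rceil$ and $n_0=\lceil408\beta/\eps\rceil$.
\FOR{$j=1,\dots,J$}
\FOR{$h=H,\dots,1$}
\STATE Start a fresh local learner for each player at each state of $\mathcal S_h$.
\STATE For each $l<j$, play $n_0$ episodes that follow $\pi^l$ outside $\mathcal S_h$ and use the local learners in $\mathcal S_h$.
\STATE Define $\pi^j$, the values $\bar V_i$ and the uncertainty $u_j$ on $\mathcal S_h$ as in Section~\ref{sec:smb}.
\ENDFOR
\STATE Play $n_0$ episodes of $\pi^j$. Let $\widehat U_j$ be the average, over these episodes, of the sum of $u_j$ over visited states.
\ENDFOR
\STATE Output the policy $\pi^j$ with the smallest $\widehat U_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
In every acyclic game, Algorithm~\ref{alg} plays $O(H^3S^2A\,\iota^4/\eps^2)$ episodes and outputs a Markov $\eps$-CCE with probability at least $1-\delta$.
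\end{theorem}

\begin{proof}
The number of episodes is at most $HJ^2n_0$. This has the stated order and is at most $e^\iota$ for large $C_0$. In each pass, the values on later layers are fixed before the episodes for layer $h$ are played, so Lemma~\ref{lem:local} applies.

Write $q_j=q^{\pi^j}$, $Q_j=\sum_{l<j}q_l$ and $U_j=\sum_sq_j(s)u_j(s)$. The count $N_j(s)$ of pass $j$ has conditional mean $n_0Q_j(s)$. By Lemma~\ref{lem:freedman} and $H^2\iota\le\beta$, each of the inequalities
\begin{equation}\label{eq:conc}
n_0Q_j(s)\le2N_j(s)+4\iota,\qquad
\widehat U_j\le2U_j+\frac\beta{n_0},\qquad
U_j\le2\widehat U_j+\frac{4\beta}{n_0}
\end{equation}
fails with probability at most $e^{-\iota}$. For large $C_0$, all these inequalities and all instances of Lemma~\ref{lem:local} hold together with probability $1-\delta$. Assume that they do.

Put $\gamma=12\beta/n_0$. If $n_0Q_j(s)\ge8\iota$, then $N_j(s)\ge n_0Q_j(s)/4$. Otherwise $\gamma/Q_j(s)\ge H$. In both cases
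\[
u_j(s)\le\min\Big\{H,\frac{\gamma}{Q_j(s)}\Big\}\le\frac{2\gamma}{Q_j(s)+\gamma/H}.
\]
Let $z_j(s)=q_j(s)/(Q_j(s)+\gamma/H)$. Telescoping over $j$ gives
\[
\sum_{j=1}^J\sum_s\log(1+z_j(s))\le S\log(1+JH/\gamma)\le S\iota .
\]
Hence some $j$ satisfies $1+\sum_sz_j(s)\le\prod_s(1+z_j(s))\le e^{1/2}$, and for this $j$ we have $U_j\le2\gamma=24\beta/n_0$. By \eqref{eq:conc}, the selected policy has $\widehat U\le49\beta/n_0$ and therefore $U\le102\beta/n_0\le\eps/4$. Theorem~\ref{thm:pass} bounds its gap by $\eps/2+\eps/2$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Algorithm~\ref{alg} solves each layer about $S$ times. We now show that this amount of work is necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $H\ge9$, $A\ge2$, $S\ge4H$, $\eps\le(SA)^{-C}$ and $m\ge C\log(1/\eps)$.
\begin{enumerate}
\item[(a)] For every learner that plays at most $c\,H^3S^2A/(\eps^2\log^4(1/\eps))$ episodes, there is an acyclic game in which it outputs a Markov $\eps$-CCE with probability at most $1/10$.
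\item[(b)] If $S=HW$ with $W\ge16$, the same holds for layered games of width $W$ with $c\,H^4W^2A/(\eps^2\log^4(1/\eps))$ episodes.
\end{enumerate}
\end{theorem}

Approximate Markov Nash and correlated equilibria are approximate Markov CCEs, so the theorem applies to them as well.

\subsection{Overview}

The game hides a sequence of random strings, called \emph{tokens}. Players who present one token at a \emph{table} state receive the next token if they also play a secret key. Finding the key is a bandit problem with a very small gap, and work on it cannot start before the current token is known. A learner must therefore obtain the tokens one at a time.

Other states, called \emph{vaults}, store every $L$-th token. Through continuation values, the players at the deepest tables are led to present the highest stored token. Most layers of tables then advance the token by one. The token that reaches the top sends play into a higher vault, where the equilibrium condition forces that vault's token to be played. So the highest stored token can only be the last one.

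\subsection{The Game}

Fix integers $w,M\ge1$ and an odd integer $L\ge1$. Put
\[
B=2L+1,\qquad R=ML,\qquad n=\lceil20\log(1/\eps)\rceil,\qquad Z=100\,AwMBn,
\]
and assume that $\eps\le Z^{-24}$. The remaining parameters are
\[
p=\eps^{3/4},\qquad\alpha=\frac{20n^2\eps}{L},\qquad\theta=\frac1{20n},\qquad\xi=\frac1{8M}.
\]

\paragraph{Players.}
There are $n$ \emph{solvers} with actions $\{0,\dots,A-1\}$. Their joint action is denoted $a$. There are also two \emph{teams}, numbered $0$ and $1$, each of $8n$ \emph{readers} with actions $\{0,1\}$. Each team is divided into four blocks of $2n$ readers, indexed modulo $4$. This makes $17n$ players.

\paragraph{Secrets.}
The tokens are $\tau_1,\dots,\tau_{4R+1}\in\{0,1\}^n$. For each table $s$ and each $0\le\ell\le4R$ there is a string $\key(s,\ell)\in\{0,\dots,A-1\}^n$. All secrets are independent and uniform.

For $\ell\ge1$, the \emph{codeword} $e_\ell\in\{0,1\}^{8n}$ equals $(\tau_\ell,\mathbf 1-\tau_\ell)$ on block $\ell\bmod4$ and is zero elsewhere. We set $e_0=e_{-1}=0$. A team's joint action \emph{shows} $\ell\ge1$ if it agrees with $e_\ell$ on block $\ell\bmod4$. Its \emph{address} is the largest $\ell\le4R$ that it shows, or $0$ if it shows none.

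\paragraph{Audits.}
Some states have an \emph{active} team and an \emph{audit pair} $(\mu_1,\mu_0)$ of distributions over later states. At such a state an audit occurs with probability $p$. In an audit, a uniformly random active reader $r$ is selected and the next state is drawn from $\mu_{y_r}$, where $y_r$ is the action of $r$. With probability $1-p$ the \emph{ordinary} transition occurs. The address at the state is that of its active team.

\paragraph{States.}
We list the states in the order of their layers. All rewards not mentioned are zero.
\begin{enumerate}
\item The \emph{start} moves to the gate, to a uniform entrance, or to a uniform table of level $B$, each with probability $1/3$.

\item The second layer contains the gate and $M$ entrances.
\begin{itemize}
\item At the \emph{gate}, team $0$ is active. The audit pair is (uniform table of level $B$, bypass of level $B$). With address $\ell$, the ordinary transition goes to vault $\min\{M,\lfloor\ell/L\rfloor\}$, or to $\bot$ if $\ell<L$.
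\item At \emph{entrance} $k$, team $1$ is active. The audit pair is (vault $k$, first reference). If the team shows $kL$, the ordinary transition goes to vault $k$ or vault $\max\{k-1,1\}$ with equal probability. Otherwise it goes to $\bot$.
\end{itemize}

\item The next layers are the \emph{levels} $b=B,B-1,\dots,1$. Each contains $w$ tables and one bypass. To \emph{descend} is to move to a uniform table of level $b-1$, or to $\bot$ if $b=1$.
\begin{itemize}
\item At a \emph{table} $s$, team $b\bmod2$ is active. For $b\ge2$ the audit pair is (uniform table of level $b-1$, bypass of level $b-1$). For $b=1$ it is (uniform vault, second reference).

With address $\ell$, the \emph{output} is $\ell^+=\ell+\ind{a=\key(s,\ell)}$. The inactive team receives the reward vector $\frac13e_{\ell^+}+e_{\ell^+-1}$.

The ordinary transition descends with probability $1-1/B$ and otherwise performs a \emph{test}. A test selects a uniform solver $j$. It moves to the prize with probability $\frac12+\alpha\ind{a_j=\key_j(s,\ell)}$, and otherwise to $\bot$.
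\item The \emph{bypass} pays $\theta$ to each member of team $(b+1)\bmod2$. It descends with probability $1-1/B$ and otherwise moves to $\bot$.
\end{itemize}

\item The next layer contains $M$ vaults and two references.
\begin{itemize}
\item \emph{Vault} $k$ pays team $1$ the vector $\frac12\mathbf 1+\frac12\ind{a=\tau_{kL}}(e_{kL}-e_{(k-1)L})$. It selects a uniform solver $j$. It moves to the prize with probability $\frac12+p\,\ind{a_j=(\tau_{kL})_j}$, and otherwise to $\bot$.
\item The first \emph{reference} pays $\frac12+\frac\xi4$ to each member of team $1$, and the second pays $\frac12+\frac1{4M}$. Both move to $\bot$.
\end{itemize}

\item The \emph{prize} is a path of $B$ states, each of which pays $1$ to every solver.
\end{enumerate}
The game has depth $2B+3$ and $2M+B(w+2)+4$ states. All rewards lie in $[0,1]$.

\subsection{Proof of the Lower Bound}

The following lemmas are proved in Appendices~\ref{app:eq} and \ref{app:info}.

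\begin{lemma}[Equilibria contain the last token]\label{lem:eq}
If the tokens are distinct, then in every Markov $\eps$-CCE the solvers play $\tau_R$ at vault $M$ with probability at least $7/8$.
\end{lemma}

\begin{lemma}[The last token is hard to find]\label{lem:info}
Let $t_0=\lfloor A/(64\alpha^2)\rfloor$ and $K=RwBt_0$. A learner that plays at most $K$ episodes guesses $\tau_R$ with probability at most $1/20$. The probability includes the draw of the secrets.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Two tokens coincide with probability at most $(4R+1)^22^{-n}\le1/20$. Given a learner's output, guess the most likely joint action of the solvers at vault $M$. By the two lemmas, a learner that plays at most $K$ episodes outputs a Markov $\eps$-CCE with probability at most $1/10$ on average over the secrets. The same is then true for some fixed choice of the secrets. Moreover,
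\[
K=\Omega\Big(\frac{MwAB^4}{n^4\eps^2}\Big).
\]
Take $L$ to be the largest odd integer with $2B+3\le H$, so that $B=\Theta(H)$. Unreachable states and players without influence pad the game to the required size. In both cases below $Z\le100AS^2n$, so $\eps\le Z^{-24}$ holds for large $C$.

For (a), take $M=\lfloor S/8\rfloor$ and $w=\lfloor S/(2H)\rfloor$. The game has at most $S/4+S/4+H+1\le S$ states, and $MwB^4=\Omega(H^3S^2)$.

For (b), take $M=w=\lfloor W/4\rfloor$, so that $MwB^4=\Omega(H^4W^2)$. A transition that skips layers has one of $M+5$ destinations: a vault, a reference, the prize, $\bot$, or a uniform table of level $B$. Give each destination its own path of waiting states, at which rewards are zero and actions have no effect. The resulting game is layered, with at most $2M+7\le W$ states in each layer before padding. Its episodes can be simulated from episodes of the original game. Each of its Markov $\eps$-CCEs restricts to one of the original game, so the bound carries over.
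\end{proof}

\section{Discussion}

The construction shows why the two related problems are easier. A learner with a simulator can sample vault $M$ directly and learn $\tau_R$ there. A history-dependent policy can act differently at a vault after an audit than after the gate, which breaks the argument of Lemma~\ref{lem:eq}.

Three questions remain. First, for layered games our bounds differ by a factor $H$. The loss arises because each vault needs its own waiting path, which leaves room for only $O(W)$ vaults. Second, the lower bound requires $\eps\le(SA)^{-C}$, and we have not optimized $C$. It determines the coefficient of $\eps^{-2}$ but does not exclude bounds that are linear in $S$ and have a higher power of $1/\eps$. Third, it uses $\Theta(\log(1/\eps))$ players. This rules out a bound of $\mathrm{poly}(m,H,A)\,S^{2-c}/\eps^2$ for any fixed $c>0$, but it does not settle the case of two players with many actions.

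\appendix

\section{The Local Learner}\label{app:local}

Consider a player with $A'\le A$ actions. Let $\Omega$ be the set of distributions that give every action probability at least $e^{-\iota}/A'$. The Bregman divergence of the log-barrier is
\[
\mathcal D(x,x')=\sum_a\Big(\frac{x(a)}{x'(a)}-1-\log\frac{x(a)}{x'(a)}\Big).
\]
The learner starts from the uniform distribution $x_1$. Its baseline $c_t$ is the mean of $Y_1,\dots,Y_{t-1}$, with $c_1=0$. Let $\rho_0(a)=1$ and $\rho_t(a)=\max\{\rho_{t-1}(a),1/x_t(a)\}$. After playing $a_t\sim x_t$ and observing $Y_t\in[0,H]$, the learner computes
\[
\hat g_t(a)=\frac{\ind{a_t=a}(Y_t-c_t)}{x_t(a)},\qquad
v_t(a)=\frac{\rho_t(a)-\rho_{t-1}(a)}{4\eta},
\]
and updates
\[
x_{t+1}=\arg\max_{x\in\Omega}\ \eta\langle x,\hat g_t+v_t\rangle-\mathcal D(x,x_t).
\]

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\E_t$ denote expectation given the history before the actions of visit $t$, and let $\E_t^a$ also condition on $a_t=a$. The players draw independently given this history. Hence the averages of $\E_t$ and $\E_t^a$ over $t\le N$, viewed as laws of $Y$, are $\E^\pi$ and $\E^a$. All sums over $t$ run to $N$. Note that $16\eta\iota H\le1$.

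\emph{Step 1: mirror descent.}
Put $\omega_t(a)=4\eta x_t(a)v_t(a)=1-\rho_{t-1}(a)/\rho_t(a)$. Then $\omega_t(a)\in[0,1]$ and $\sum_t\omega_t(a)\le\log\rho_N(a)\le2\iota$. The numbers $z_t(a)=\eta x_t(a)(\hat g_t(a)+v_t(a))$ satisfy $|z_t(a)|\le\eta H+\frac14\le\frac12$. For $|z|\le\frac12$,
\[
\max_{y>0}\ z(y-1)-(y-1-\log y)=-z-\log(1-z)\le z^2 .
\]
The three-point inequality for mirror descent therefore gives, for every $x^\star\in\Omega$,
\[
\eta\sum_t\langle x^\star-x_t,\hat g_t+v_t\rangle\le\mathcal D(x^\star,x_1)+\sum_{t,a}z_t(a)^2 .
\]
We have $\mathcal D(x^\star,x_1)\le A\iota$, $\langle x_t,\hat g_t\rangle=Y_t-c_t$ and $\sum_t\langle x_t,v_t\rangle\le A\iota/(2\eta)$. Also $\sum_{t,a}z_t(a)^2\le2\eta^2\sum_t(Y_t-c_t)^2+A\iota/4$. Thus
\begin{equation}\label{eq:omd}
\sum_t\langle x^\star,\hat g_t+v_t\rangle\le\sum_t(Y_t-c_t)+2\eta\sum_t(Y_t-c_t)^2+\frac{2A\iota}\eta .
\end{equation}

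\emph{Step 2: the bias covers the estimation error.}
Fix an action $a$ and a power of two $\bar\rho\in[1,2Ae^\iota]$. The martingale differences
\[
\big(\E_t^aY-c_t-\hat g_t(a)\big)\ind{\rho_t(a)\le\bar\rho}
\]
are bounded by $2H\bar\rho$ and have conditional variance at most $\bar\rho\,\E_t^a(Y-c_t)^2$. Apply Lemma~\ref{lem:freedman} with $\lambda=8\eta\iota/\bar\rho$, and take a union bound over the $O(A\iota)$ pairs $(a,\bar\rho)$. Choose $\bar\rho\in[\rho_N(a),2\rho_N(a)]$. Then $\iota/\lambda\le\rho_N(a)/(4\eta)=\sum_tv_t(a)+1/(4\eta)$, so for all $a$ and $N$,
\[
\sum_t\big(\hat g_t(a)+v_t(a)\big)\ge G(a)-\frac1{4\eta},\qquad
G(a):=\sum_t\Big(\E_t^aY-c_t-8\eta\iota\,\E_t^a(Y-c_t)^2\Big).
\]
Take $x^\star=(1-e^{-\iota})\mathbf 1_a+e^{-\iota}x_1$ in \eqref{eq:omd}. Every coordinate of $G$ lies in $[-\frac32NH,NH]$ and $N\le e^\iota$, so $\langle x^\star,G\rangle\ge G(a)-\frac52H\ge G(a)-1/\eta$. Therefore
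\begin{equation}\label{eq:reg}
\sum_t(\E_t^aY-Y_t)\le2\eta\sum_t(Y_t-c_t)^2+8\eta\iota\sum_t\E_t^a(Y-c_t)^2+\frac{4A\iota}\eta .
\end{equation}

\emph{Step 3: replacing the baseline by the mean.}
Lemma~\ref{lem:hardy}, applied to $Y_t-\bar Y$, gives $\sum_t(c_t-\bar Y)^2\le H^2+4N\hat\sigma^2$. Consequently
\[
\sum_t(Y_t-c_t)^2\le10N\hat\sigma^2+2H^2,\qquad
\sum_t\E_t^a(Y-c_t)^2\le2N\,\E^a(Y-\bar Y)^2+8N\hat\sigma^2+2H^2 .
\]
Substitute these in \eqref{eq:reg}, use $20\eta\iota H^2\le1/\eta$, and divide by $N$. This proves \eqref{eq:A}.

\emph{Step 4: the learner's side.}
Let $\Sigma=\sum_t\var_t(Y)$. By Lemma~\ref{lem:freedman}, with probability $1-2e^{-\iota}$, for all $N$,
\[
\sum_t(Y_t-\E_tY)\le\kappa\Sigma+\frac\iota\kappa,\qquad
\sum_t(Y_t-\E_tY)^2\le2\Sigma+H^2\iota .
\]
The variance of a mixture satisfies $N\var^\pi(Y)=\Sigma+\sum_t(\E_tY-\E^\pi Y)^2$. Hence
\[
\bar Y\le\E^\pi Y+\kappa\var^\pi(Y)+\frac{\iota}{\kappa N},\qquad
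\hat\sigma^2\le\frac1N\sum_t(Y_t-\E^\pi Y)^2\le4\var^\pi(Y)+\frac{2H^2\iota}N .
\]
Since $\iota/\kappa+4\kappa H^2\iota\le5\iota/\kappa\le\beta$, this proves \eqref{eq:B}.
\end{proof}

\section{Equilibria of the Hard Game}\label{app:eq}

Assume that the tokens are distinct and fix a Markov $\eps$-CCE $\pi$. Write $V_r(\mu)$ for the mean of $V_r^\pi$ under a distribution $\mu$. Put $\zeta=Z^{-2}$ and recall that $\eps/p=\eps^{1/4}\le Z^{-6}$.

All tables of a level are equally likely to be visited. The probability of visiting a table of a given level and not being audited there is at least
\begin{equation}\label{eq:reach}
\tfrac13(1-1/B)^{B-1}(1-p)^B\ge\tfrac1{10}.
\end{equation}
The gate is visited with probability $1/3$ and each entrance with probability $1/(3M)$. So every state with an active team is visited with probability at least $1/Z$.

\subsection{Readers}

\begin{lemma}\label{lem:read}
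Let $s$ have audit pair $(\mu_1,\mu_0)$. Let $\mathcal R$ be a set of active readers with $|V_r(\mu_1)-V_r(\mu_0)|\ge1/Z$, and let $y_r^\star$ be the index of the larger value. Suppose that, for every joint action and every $r\in\mathcal R$, changing $y_r$ to $y_r^\star$ does not lower the continuation value of $r$ under the ordinary transition. Then, with probability at least $1-\zeta$ under $\pi(s)$, every $r\in\mathcal R$ plays $y_r^\star$.
\end{lemma}

\begin{proof}
Let $r$ deviate to $y_r^\star$ at $s$ only. Since $\pi$ is Markov and the game is acyclic, this changes neither the probability of reaching $s$ nor the values of later states. Active readers earn nothing at $s$, and audits of other readers are unaffected. The deviation therefore gains at least
\[
\frac1Z\cdot\frac p{8n}\cdot\frac1Z\cdot\Pr[y_r\ne y_r^\star].
\]
This is at most $\eps$. A union bound over $\mathcal R$ gives a failure probability of at most $64n^2Z^2\eps/p\le\zeta$.
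\end{proof}

Here and below, a deviation that changes a player's behavior at some states is understood as follows. At each other state the player uses an independent action, so it is enough to check that the stated gain is attained by some genuine deviation. We record this check now, because a CCE may correlate a player's action with those of the others.

\begin{lemma}\label{lem:genuine}
For a player $i$ and a state $s$, let $\Delta_i(s)$ be the largest gain in the expectation of $r_i+V_i^\pi(s')$ obtained by replacing the action of $i$ at $s$ with a fixed action.
\begin{enumerate}
\item[(i)] If a deviation plays at each state $s$ a fixed action with one-step gain $d(s)$, then its total gain is $\sum_sq'(s)d(s)$, where $q'$ is the visit probability under the deviation.
\item[(ii)] For a solver, $q'=q^\pi$ at all tables and vaults, and $\Delta_i(s)\ge0$ at all states other than tables. At a table, $\Delta_i(s)\ge-\alpha/n$.
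\item[(iii)] For a reader, the lower bound $1/Z$ on visit probabilities holds for $q'$ as well, and $\Delta_i(s)\ge0$ at all states other than entrances.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the performance difference identity. For (ii), a solver's action affects a transition only by deciding between the prize and $\bot$. At a vault its correct digit is a dominant action. At a table a matching digit is worth $(1-p)\cdot\frac1B\cdot\frac\alpha n\cdot B\le\alpha/n$. For (iii), the visit bounds hold under every policy. At the gate and the tables, the action of a reader affects its own payoff only through its own audit, so it has a dominant action. At the remaining states other than entrances, its action has no effect.
\end{proof}

Lemma~\ref{lem:genuine} leaves two places where correlation could benefit a player, and hence offset a gain elsewhere: readers at entrances, and solvers at tables. We remove both by the following final adjustments of the game, which are in force in Lemmas~\ref{lem:eq} and \ref{lem:info}.

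\paragraph{Adjustment at entrances.}
We separate reading a vault from entering it. Add a \emph{copy} state $k$ for each $k\le M$, in the layer of level $1$. At copy $k$, team $1$ is active, the audit pair is (vault $k$, first reference), and the ordinary transition goes to $\bot$. If team $1$ shows $kL$, then team $0$ receives $e_{kL}$. Add also a third reference in that layer, which pays $\frac12$ to each member of team $0$ and moves to $\bot$.

At entrance $k$, make team $0$ active, with audit pair (copy $k$, third reference). The ordinary transition is as before, now determined by team $0$. The start splits the probability $1/3$ of the entrances uniformly among the $2M$ entrances and copies.

Team $0$ earns nothing at or after a vault. So, at every state, the ordinary transition now gives each active reader a value that does not depend on the actions. Every reader therefore has a dominant action at every state. The deviation that always plays it has nonnegative one-step gains, and by Lemma~\ref{lem:genuine}(i) it gains at least the amount used in the proof of Lemma~\ref{lem:read}. Thus Lemma~\ref{lem:read} holds at every state with an active team.

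\paragraph{Adjustment at tables.}
We let separate solvers handle consecutive addresses. There are two groups of $n$ solvers, numbered $0$ and $1$, and each group has its own prize path, which pays only that group. At a table with address $\ell$, the action $a$, the selected solver and the prize all refer to group $\ell\bmod2$. Moreover, a test does not move to $\bot$: it moves to the prize of group $\ell\bmod2$ with probability $\frac12+\alpha\ind{a_j=\key_j(s,\ell)}$, and otherwise to the prize of the other group. Vaults use group $0$ and are unchanged.

If the address at a table lies in $\{\ell,\ell+1\}$ with probability at least $1-\zeta$, then each solver has a fixed action that is optimal outside an event of probability $\zeta$. In that case $\Delta_i(s)\ge-\zeta\alpha/n$.

\paragraph{Size of the adjusted game.}
There are now $18n$ players and $3M+B(w+3)+5$ states, and the depth is unchanged. In Theorem~\ref{thm:lower}(a) this is at most $3S/8+S/4+(3H+1)/2$ states. Taking $M=\lfloor S/12\rfloor$ makes it at most $S$. In part (b) there are at most $2M+7$ destinations that need waiting paths, and a layer has at most $w+M+2$ other states. Taking $M=w=\lfloor W/16\rfloor$ gives width at most $4M+9\le W$. Only the constant $c$ changes.

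\subsection{Vaults}

Let $x_k$ be the probability that group $0$ plays $\tau_{kL}$ at vault $k$. Call the vault \emph{filled} if $x_k\ge1-\xi$.

\begin{lemma}\label{lem:visited}
A vault that is visited with probability at least $1/(24M)$ is filled.
\end{lemma}

\begin{proof}
Let a solver $j$ of group $0$ play its correct digit at every vault. By Lemma~\ref{lem:genuine}, it loses at most $B\alpha/n\le60n\eps$ at the tables. At the given vault it gains at least $\frac1{24M}\cdot\frac pn\Pr[a_j\ne(\tau_{kL})_j]$. So this quantity is at most $61n\eps$. A union bound over $j$ gives $1-x_k\le24\cdot61\,Mn^3\eps/p\le\xi$.
\end{proof}

\begin{lemma}\label{lem:prefix}
There is $k^\star\in\{0,\dots,M\}$ such that $|x_k-\ind{k\le k^\star}|\le\xi$ for all $k$.
\end{lemma}

\begin{proof}
Suppose that $x_k\ge\xi$. Since $L$ is odd, $e_{(k-1)L}$ vanishes on block $kL\bmod4$. A reader $r$ of team $1$ in this block has value $\frac12+\frac12x_ke_{kL}(r)$ at vault $k$ and $\frac12+\frac\xi4$ at the first reference. It prefers the bit $e_{kL}(r)$ by at least $\xi/4\ge1/Z$. By Lemma~\ref{lem:read}, team $1$ shows $kL$ at copy $k$ with probability at least $1-\zeta$.

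The value vector of team $0$ at copy $k$ is then within $\zeta$ of $e_{kL}$, and its value at the third reference is $\frac12$. By Lemma~\ref{lem:read} again, team $0$ shows $kL$ at entrance $k$ with probability at least $1-\zeta$. Vaults $k$ and $\max\{k-1,1\}$ are each visited with probability at least $(1-p)(1-\zeta)/(12M)\ge1/(24M)$, so both are filled.

Take $k^\star$ to be the largest $k$ with $x_k\ge\xi$, or $0$ if there is none, and apply this argument downward from $k^\star$.
\end{proof}

\subsection{Tables}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
It suffices to show that $k^\star=M$. Suppose that $k^\star<M$. Regard the gate as level $B+1$, which agrees with the parity of its active team because $B$ is odd. We construct integers $\ell_1=k^\star L$ and $\ell_{b+1}\in\{\ell_b,\ell_b+1\}$ such that
\begin{equation}\label{eq:window}
\text{at each table or gate of level $b$, the address is in $\{\ell_b,\ell_b+1\}$ with probability at least $1-\zeta$.}
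\end{equation}
All indices below are at most $k^\star L+B+1\le4R$.

\emph{Level $1$.}
By Lemma~\ref{lem:prefix} and telescoping, the value vector of team $1$ at a uniform vault is within $\xi/2=1/(16M)$, in each coordinate, of $\frac12\mathbf 1+\frac1{2M}e_{k^\star L}$. The second reference pays $\frac12+\frac1{4M}$. By Lemma~\ref{lem:read}, the team plays exactly $e_{k^\star L}$ with probability at least $1-\zeta$. Its address is then $k^\star L$.

\emph{From level $b$ to level $b+1$.}
Write $\ell=\ell_b$. For $i\in\{\ell,\ell+1,\ell+2\}$, let $P_i$ be the probability that the output at a uniform table of level $b$ equals $i$. Set $P_i=0$ for other $i$. By \eqref{eq:window}, $\sum_iP_i\ge1-\zeta$. Put $\lambda_i=P_i/3+P_{i+1}$.

Apart from audits, a table and the bypass give readers the same continuation value. Reader values are at most $B+1$. So, for every reader $r$ active at level $b+1$,
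\[
\Big|V_r(\mu_1)-V_r(\mu_0)-\Big(\sum_{i=\ell-1}^{\ell+2}\lambda_ie_i(r)-\theta\Big)\Big|\le\zeta+p(B+1)\le\frac\theta4 .
\]
The four codewords occupy different blocks, and $\theta/4\ge1/Z$. By Lemma~\ref{lem:read}, at each table or gate of level $b+1$, the following hold together with probability at least $1-\zeta$. For each $i\in\{\ell-1,\dots,\ell+2\}$, the team's action on block $i\bmod4$
\begin{itemize}
\item is coordinatewise at most $e_i$;
\item equals $e_i$ if $\lambda_i\ge3\theta/2$;
\item is zero if $\lambda_i\le\theta/2$.
\end{itemize}
The nonzero codewords are distinct and each has exactly $n$ ones. The first property therefore implies that block $i\bmod4$ shows no index other than $i$.

If $\lambda_{\ell+1}\ge3\theta/2$, the address is $\ell+1$ or $\ell+2$, and we set $\ell_{b+1}=\ell+1$.

Otherwise we say that level $b$ \emph{stalls}. Then $\lambda_{\ell+2}\le\lambda_{\ell+1}/3<\theta/2$, so $\ell+2$ is not shown. Also $P_{\ell+1}+P_{\ell+2}\le3\lambda_{\ell+1}<\frac92\theta$, and hence
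\begin{equation}\label{eq:stall}
P_\ell\ge1-\tfrac92\theta-\zeta .
\end{equation}
In particular $\lambda_\ell\ge3\theta/2$, so $\ell$ is shown or $\ell=0$. The address is $\ell$ or $\ell+1$, and we set $\ell_{b+1}=\ell$. This proves \eqref{eq:window}.

\emph{At most $L$ levels stall.}
Consider the following deviation of a solver. At a table $s$ of level $b$, it plays its digit of $\key(s,i)$, where $i\in\{\ell_b,\ell_b+1\}$ has the parity of its group. At a vault it plays its digit of the token. When the address lies in $\{\ell_b,\ell_b+1\}$, this never lowers its chance of its own prize. Each digit that it corrects is worth $\alpha/n$ at an unaudited table.

At a uniform table $s$ of a stalled level, \eqref{eq:window} and \eqref{eq:stall} show that with probability at least $1-5\theta\ge3/4$ the address is $\ell_b$ and the relevant group does not play $\key(s,\ell_b)$. On this event at least one solver corrects a digit. Outside the event in \eqref{eq:window}, at most $n$ digits are spoiled. Sum the gains of all $2n$ solvers using Lemma~\ref{lem:genuine} and \eqref{eq:reach}. If $F$ levels stall, then
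\[
2n\eps\ge\frac\alpha n\Big(\frac{3F}{40}-Bn\zeta\Big)=\frac{20n\eps}L\Big(\frac{3F}{40}-Bn\zeta\Big).
\]
Since $Bn\zeta\le1/(100Z)$, this gives $F\le\frac43L+\frac1Z$. We sharpen the count by treating the two groups separately when needed, as follows. The probability in \eqref{eq:reach} at level $b$ is in fact at least $\frac13(1-1/B)^{B-b}(1-p)^B$. The sum of $(1-1/B)^{B-b}$ over any $F$ levels is smallest for the levels $b=1,\dots,F$, and by Bernoulli's inequality it is then at least
\[
\frac1e\sum_{b=1}^F\Big(1+\frac{b-1}{B-1}\Big)=\frac Fe\Big(1+\frac{F-1}{4L}\Big).
\]
If $F\ge L+2$, this is at least $5F/(4e)$. The average of the probabilities in \eqref{eq:reach} over the stalled levels is then at least $\frac5{12e}(1-p)^B\ge0.15$. The same computation gives
\[
2n\eps\ge\frac{20n\eps}L\big(0.15\cdot\tfrac34F-Bn\zeta\big)>2n\eps,
\]
which is impossible. Hence $F\le L+1$.

\emph{Conclusion.}
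At least $B-(L+1)=L$ levels advance, so $\ell_{B+1}\ge(k^\star+1)L$. With probability at least $1-\zeta$, the address at the gate therefore selects one of at most two vaults, both of index above $k^\star$. One of them is visited with probability at least $(1-p)(1-\zeta)/6$. By Lemma~\ref{lem:visited} it is filled, which contradicts Lemma~\ref{lem:prefix}.
\end{proof}

\section{Finding the Last Token}\label{app:info}

\subsection{One Key}

\begin{lemma}\label{lem:key}
Let $z$ be uniform on $\{0,\dots,A-1\}^n$. A query $(j,d)$ returns an independent Bernoulli variable with mean $\frac12+\alpha\ind{z_j=d}$. An adaptive procedure that makes at most $2t_0$ queries guesses $z$ with probability at most $(3/4)^n$.
\end{lemma}

\begin{proof}
First let $n=1$. Compare with the experiment in which all answers are fair coins. There the guess is correct with probability $1/A$, and the expected number of queries to the correct digit is at most $2t_0/A$. Since $\alpha\le1/4$, each such query contributes at most $4\alpha^2$ to the KL divergence. By Pinsker's inequality, the success probability is at most $1/A+\sqrt{4\alpha^2t_0/A}\le3/4$.

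For general $n$, let $\Phi(\nu,t)$ be the optimal probability of guessing one digit with prior $\nu$ and at most $t$ queries. Then $\Phi(\nu,t)\ge\max_d\nu(d)$. Also $\Phi(\nu,t)\ge\E\,\Phi(\nu',t-1)$, where $\nu'$ is the posterior after any one query.

Give each digit its own budget of $2t_0$ queries. The posterior of $z$ is always a product $\bigotimes_j\nu_j$, and a query changes only one factor. So $\prod_j\Phi(\nu_j,t_j)$, where $t_j$ is the remaining budget, is a supermartingale. It starts at a value of at most $(3/4)^n$. At the end it bounds the conditional probability that the guess is correct.
\end{proof}

\subsection{The Chain}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We may assume that exactly $K$ episodes are played. Split them into phases $\ell=0,\dots,R-1$ of $wBt_0$ episodes each. Note that $K\le Z^4/\eps^2$, $t_0\ge1/\eps$ and $(3/4)^n\le\eps^5$.

Call a step of phase $\ell$ \emph{early} if one of the following happens:
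\begin{itemize}
\item a team shows an index above $\ell$;
\item group $0$ plays $\tau_{kL}$ at a vault $k$ with $kL>\ell$;
\item group $\ell\bmod2$ plays $\key(s,\ell)$ at a table $s$.
\end{itemize}
Let $E$ be the event that some step is early or the final guess equals $\tau_R$. We bound $\Pr[E]$ using two modified environments.

\emph{The restricted environment.}
In phase $\ell$, indices above $\ell$ are not recognized as shown, and outputs of tables are capped at $\ell$. Vaults with $kL>\ell$ are called \emph{closed} and always pay $\frac12\mathbf 1$. This environment agrees with the game at every step that is not early. So $E$ has the same probability in both.

\emph{The ideal environment.}
In addition, closed vaults move to the prize with probability exactly $\frac12$. In both modified environments, a closed vault can be entered only through an audit at a copy or at a table of level $1$. An episode visits at most one such state, so it enters a closed vault with probability at most $p$. Each such visit contributes at most $4p^2$ to the KL divergence between the joint laws of the secrets and the transcript. The total is at most
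\[
4Kp^3\le4Z^4\eps^{1/4}\le4Z^{-2}.
\]
By Pinsker's inequality, the probability of $E$ changes by at most $2/Z$. We now work in the ideal environment.

\emph{Tokens.}
Up to the end of phase $\ell$, the transcript is independent of all tokens with index above $\ell$. There are at most $KZ$ steps and at most $Z$ tokens. So an early step of the first two kinds occurs with probability at most $3KZ^22^{-n}$. The whole transcript is independent of $\tau_R$, so the final guess is correct with probability at most $2^{-n}$.

\emph{Keys.}
Fix a phase $\ell$ and a table $s$. Whatever the learner does, an episode contains a test at $s$ with conditional probability at most $1/(wB)$. By a Chernoff bound, the phase contains more than $2t_0$ such tests with probability at most $e^{-t_0/3}$. There are at most $Z^2$ pairs $(\ell,s)$.

Up to the end of phase $\ell$, the string $\key(s,\ell)$ affects the transcript only through the tests at $s$ in this phase. Fix an episode of the phase and condition on all other secrets. The learner and the rest of the environment together form a procedure as in Lemma~\ref{lem:key}. Its guess is the action of group $\ell\bmod2$ at $s$ in that episode, and it gives up if $s$ is not visited or the budget is exceeded. It succeeds with probability at most $(3/4)^n$. There are at most $KZ$ pairs of an episode and a table.

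Altogether, the probability of $E$ in the game is at most
\[
\frac2Z+(3KZ^2+1)2^{-n}+Z^2e^{-t_0/3}+KZ\Big(\frac34\Big)^n\le\frac2Z+3\eps\le\frac1{20}.\qedhere
\]
\end{proof}

\section{Useful Existing Results}

\begin{lemma}[Freedman's inequality; Theorem 1 of \cite{beygel}]\label{lem:freedman}
Let $X_t$ be martingale differences with $|X_t|\le\Gamma$, and fix $\lambda\in(0,1/\Gamma]$. With probability at least $1-e^{-\iota}$, for all $N$,
\[
\sum_{t\le N}X_t\le\lambda\sum_{t\le N}\E_tX_t^2+\frac\iota\lambda .
\]
Consequently, for an adapted sequence $X_t\in[0,\Gamma]$, each of the following holds for all $N$ with probability at least $1-e^{-\iota}$:
\[
\sum_{t\le N}X_t\le2\sum_{t\le N}\E_tX_t+\Gamma\iota,\qquad
\sum_{t\le N}\E_tX_t\le2\sum_{t\le N}X_t+4\Gamma\iota .
\]
\end{lemma}

Uniformity in $N$ follows by stopping at the first violation. The two consequences use $\lambda=1/\Gamma$ and $\lambda=1/(2\Gamma)$.

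\begin{lemma}[Hardy's inequality]\label{lem:hardy}
For all real $d_1,\dots,d_N$,
\[
\sum_{t\le N}\Big(\frac1t\sum_{l\le t}d_l\Big)^2\le4\sum_{t\le N}d_t^2 .
\]
\end{lemma}

\end{document}
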